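# PARABOLIC CONTROL PROBLEMS IN MEASURE SPACES: SINGLE POINT SOLUTIONS FOR NOISY AND GENERIC TARGETS

Claude

*Autonomous unpublished manuscript*

Tracking problems for the heat equation with control cost in $L^2(I,\mathcal M(\Omega))$ are expected to have sparse solutions. In up to three space dimensions, we prove that for typical targets the optimal control is, at almost every time, a multiple of a single Dirac measure. This holds almost surely when any square-integrable target is perturbed by arbitrarily weak Gaussian noise that is white in time, sufficiently regular in space, and acts independently on every Dirichlet eigenmode. It also holds for a residual set of square-integrable targets, and of continuous targets. In three dimensions, the first statement fails once the noise is smoothed in time by any positive order. In contrast, in dimensions two and three, bounded targets with a square-integrable time derivative yield controls without any atoms, and no modulus of continuity in time weaker than the Lipschitz one guarantees this.

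## 1 INTRODUCTION

The subject of this work is the structure of the solution $\bar u$ to the problem

$$\text{(P)}\qquad \min_{u\in L^2(I,\mathcal M(\Omega))} J(u)=\frac12\|y-y_d\|^2_{L^2(\Omega_T)}+\alpha\|u\|_{L^2(\mathcal M)},$$

in which $I=(0,T)$ and the state $y$ is determined by

$$\begin{cases}\partial_ty-\Delta y=u&\text{in }\Omega_T=\Omega\times I,\\ y=0&\text{on }\Gamma\times I,\\ y(0)=y_0&\text{in }\Omega.\end{cases}\tag{1.1}$$

Throughout, $\alpha>0$, $y_0\in L^2(\Omega)$ and $y_d\in L^2(\Omega_T)$. The bounded domain $\Omega\subset\mathbb R^n$, $1\le n\le3$, has boundary $\Gamma$ and is convex or of class $C^{1,1}$.

Problem (P) was introduced in [Casas, Clason, et al. 2013] as a convex model for actuator placement in which the support of the control may change in time. It is shown there that $\bar u(t)$ is supported where the modulus of the adjoint state $\bar\varphi(\cdot,t)$ is maximal. This does not limit the size of the support, since the control can flatten the extrema of its own adjoint state. Indeed, up to a time-dependent factor, every measurable family of probability measures on a compact subset of $\Omega$ is optimal for some target (see section 6). The question behind the model, namely how many actuators (P) selects, is thus left open.

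We show that it typically selects only one. Call $u$ a *point control* if $u(t)=m(t)\delta_{\gamma(t)}$ for almost every $t$, with a measurable amplitude $m$ and a measurable path $\gamma$. Our results are the following.

1. Add to any target the noise $\varepsilon\sum_kq_k\dot W_k(t)\psi_k(x)$. Here $(\lambda_k,\psi_k)$ are the Dirichlet eigenpairs, the $W_k$ are independent Brownian motions, $q_k>0$, and, for instance, $\sum_kq_k^2\lambda_k<\infty$. For every $\varepsilon>0$, the optimal control is almost surely a point control (Theorem 3.1). For $n=3$ this fails for some target as soon as the noise is smoothed in time by a positive order (Theorem 6.2).
2. The optimal control is a point control for a dense $G_\delta$ set of targets, both in $L^2(\Omega_T)$ and in $C(\bar\Omega_T)$ (Theorem 5.1). For $n=1$, these targets are also prevalent in $L^2(\Omega_T)$ (Corollary 3.4).
3. If $n\ge2$, $y_d$ is bounded and $\partial_ty_d\in L^2(\Omega_T)$, then $\bar u(t)$ has no atoms for almost every $t$ (Theorem 4.2). No modulus of continuity in time weaker than the Lipschitz one suffices for this, however smooth the target is in space (Theorem 6.1).

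Thus, when (P) is used to identify sources from data with the above noise, the reconstruction almost surely has at most one active source at almost every time, whatever the true sources are. The results also bear on the nonconvex problem of steering one mobile actuator along a measurable path. That problem is solvable for generic targets, whereas in the situation of item 3 it has no solution unless $\bar u=0$.

The first result rests on a comparison of two rates. If $\bar u$ is not a point control, its mass can be redistributed within its support, at any temporal frequency, without changing the control cost. The optimal state is then sensitive to every high frequency of the data. Gaussian integration by parts bounds the mean of this sensitivity from above, and for sufficiently rough noise the two bounds are incompatible.

We briefly review the literature. Support inclusions for other parabolic measure norms are given in [Kunisch et al. 2014; Casas and Kunisch 2016]. When the control acts away from the observation, analyticity of the adjoint state forces small supports [Casas and Zuazua 2013]. For finitely many observations, representer theorems provide solutions composed of finitely many extreme points [Boyer et al. 2019; Bredies and Carioni 2020]. Neither mechanism is available for (P), and we know of no earlier bound on the number of atoms of its solutions. For elliptic problems, [Pieper and Vexler 2013] proved that bounded targets give controls in $H^{-1}(\Omega)$, which excludes atoms for $n\ge2$. We use their argument on time slices in Theorem 4.2, but Theorem 5.1 shows that the direct parabolic analogue of their theorem is false.

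Baire category arguments for extremal controls are well established; see [Bressan and Piccoli 1995], and [Bressan and Staicu 2016] for a probabilistic counterpart for differential inclusions. The closest result to Theorem 5.1 is that of [Domínguez Corella and Wachsmuth 2023], who obtain bang-bang minimizers with values in $\mathbb R^m$ after a generic linear perturbation of the cost. Here only the target is perturbed, so that the perturbation reaches the control through a compact operator. The use of the identity of [Stein 1981] to measure the face of a convex set on which an estimator lies comes from statistics; see [Meyer and Woodroofe 2000], and [Poon and Peyré 2019] for measures with finitely many observations.

The plan of the paper is the following. Section 2 collects the optimality conditions and characterizes point controls. Noisy, regular and generic targets are treated in sections 3, 4 and 5. Section 6 contains the two sharpness results, and section 7 draws consequences for mobile actuators and for the discretization of (P).

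## 2 FUNCTION SPACES AND OPTIMALITY CONDITIONS

In this section we fix the setting, extend (P) to rough targets, and describe the perturbations of an optimal control that leave its cost unchanged.

### 2.1 STATE EQUATION

We write $H=L^2(\Omega_T)$, with scalar product $(\cdot,\cdot)$, and $\mathcal C=L^2(I,C_0(\Omega))$. The control space $\mathcal U=L^2(I,\mathcal M(\Omega))$ consists of weakly-$\star$ measurable functions and is the dual of the separable space $\mathcal C$. Both this duality and that between $\mathcal M(\Omega)$ and $C_0(\Omega)$ are denoted by $\langle\cdot,\cdot\rangle$.

Let $A=-\Delta$ with domain $D(A)=H^2(\Omega)\cap H_0^1(\Omega)\subset C_0(\Omega)$. Its eigenvalues are denoted by $\lambda_k$ and its orthonormal eigenfunctions by $\psi_k$. The latter span a dense subspace of $C_0(\Omega)$. The operator $-\partial_t+A$ is an isomorphism from

$$\mathcal Z=\{z\in H^1(I,L^2(\Omega))\cap L^2(I,D(A)):z(T)=0\}\subset\mathcal C$$

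onto $H$, and we call its inverse $S^*$. The solution to (1.1) is $Su+\hat y_0$, where $\hat y_0(t)=e^{-tA}y_0$ and

$$(Su,-\partial_tz+Az)=\langle u,z\rangle\qquad\forall z\in\mathcal Z.\tag{2.1}$$

By [Casas, Clason, et al. 2013, Theorems 2.2 and 2.4], the operator $S:\mathcal U\to H$ is bounded and maps weakly-$\star$ convergent sequences to strongly convergent ones. It is injective because $\mathcal Z$ is dense in $\mathcal C$.

The Dirichlet heat kernel $p_t(x,x')=\sum_ke^{-\lambda_kt}\psi_k(x)\psi_k(x')$ is continuous on $(0,\infty)\times\bar\Omega\times\bar\Omega$ and satisfies $0\le p_t(x,x')\le(4\pi t)^{-n/2}e^{-|x-x'|^2/4t}$. Consequently,

$$(Su)(t)=\int_0^te^{-(t-s)A}u(s)\,ds,\qquad\|e^{-tA}\mu\|_{L^2(\Omega)}\le Ct^{-n/4}\|\mu\|_{\mathcal M}.\tag{2.2}$$

### 2.2 CONTROL PROBLEM

For $\Xi\in\mathcal C$ we set

$$J_\Xi(u)=\frac12\|Su\|_H^2-\langle u,\Xi\rangle+\alpha\|u\|_{\mathcal U}.$$

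If $\Xi=S^*(y_d-\hat y_0)$, then $J_\Xi$ differs from $J$ by a constant. For such $\Xi$, the optimality conditions below are those of [Casas, Clason, et al. 2013, section 3].

**Proposition 2.1.** *For every $\Xi\in\mathcal C$, the functional $J_\Xi$ has a unique minimizer $u_\Xi$, with the following properties.*

*(i) We have $u=u_\Xi$ if and only if the adjoint state $\varphi=S^*Su-\Xi$ satisfies*

$$\|\varphi\|_{\mathcal C}\le\alpha,\qquad\langle u,\varphi\rangle=-\alpha\|u\|_{\mathcal U}.\tag{2.3}$$

*In particular, $u_\Xi\neq0$ if and only if $\alpha<\|\Xi\|_{\mathcal C}$.*

*(ii) For $u=u_\Xi$, $\rho=\|u\|_{\mathcal U}/\alpha$ and almost every $t$,*

$$\|u(t)\|_{\mathcal M}=\rho\|\varphi(t)\|_\infty,\qquad\langle u(t),\varphi(t)\rangle=-\|u(t)\|_{\mathcal M}\|\varphi(t)\|_\infty.\tag{2.4}$$

*(iii) If $\Xi_l\to\Xi$ in $\mathcal C$, then $u_{\Xi_l}\overset{*}{\rightharpoonup}u_\Xi$ and $\|u_{\Xi_l}\|_{\mathcal U}\to\|u_\Xi\|_{\mathcal U}$, and the adjoint states converge in $\mathcal C$.*

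*Proof.* Choose $f\in H$ with $\|\Xi-S^*f\|_{\mathcal C}\le\alpha/4$. Whenever $\|\Xi'-\Xi\|_{\mathcal C}\le\alpha/4$, we have

$$J_{\Xi'}(u)\ge\frac14\|Su\|_H^2+\frac\alpha2\|u\|_{\mathcal U}-\|f\|_H^2.\tag{2.5}$$

Existence follows by the direct method, and uniqueness from the injectivity of $S$. Condition (2.3) states that $-\varphi/\alpha$ is a subgradient of the norm at $u$, which gives (i). It also forces equality throughout the chain

$$-\langle u,\varphi\rangle\le\int_0^T\|u(t)\|_{\mathcal M}\|\varphi(t)\|_\infty\,dt\le\|u\|_{\mathcal U}\|\varphi\|_{\mathcal C}\le\alpha\|u\|_{\mathcal U},$$

which gives (ii). In (iii), the controls are bounded by (2.5), and each weak-$\star$ cluster point minimizes $J_\Xi$. Hence they converge weakly-$\star$ to $u_\Xi$, and the states and adjoint states converge strongly. The convergence of the norms now follows from (2.3). □

### 2.3 POINT CONTROLS

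**Definition 2.2.** *An element $u\in\mathcal U$ is a point control if the support of $u(t)$ contains at most one point for almost every $t$.*

In this case $u(t)=m(t)\delta_{\gamma(t)}$. The functions $m(t)=u(t)(\Omega)$ and $m(t)\gamma(t)=\int_\Omega x\,du(t)$ are measurable, so $\gamma:I\to\Omega$ can be chosen measurable, and $\|u\|_{\mathcal U}=\|m\|_{L^2(I)}$.

Let $u=u_\Xi$ with adjoint state $\varphi$, and put $\theta(t)=-\varphi(t)/\|\varphi(t)\|_\infty$. Here and in (2.6), quotients with vanishing denominator are set to zero. By (2.4), we have $\theta(t)=\pm1$ on the support of $u(t)$ and $|u(t)|=\theta(t)u(t)$. Given an index $k$ and a Borel set $K\subset\Omega_T$, we write $\psi=\psi_k$ and $u_K=1_Ku$, and define

$$\nu_K(t)=\frac1{2\|\psi\|_\infty}\left(\theta(t)\psi-\frac{\langle u_K(t),\psi\rangle}{\|u_K(t)\|_{\mathcal M}}\right)u_K(t),\qquad v_K(t)=\langle\nu_K(t),\psi\rangle.\tag{2.6}$$

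The subscript is dropped when $K=\Omega_T$. Finally, let

$$F_k(\Xi)=\int_0^T\langle u(t),\psi\rangle^2\,dt,\qquad D_k(\Xi)=2\|\psi\|_\infty\int_0^T\|u(t)\|_{\mathcal M}\,v(t)\,dt.$$

**Lemma 2.3.** *These quantities have the following properties.*

*(i) If $w=f\nu_K$ with $\|f\|_{L^\infty(I)}\le1$, then $\|u+w\|_{\mathcal U}=\|u\|_{\mathcal U}$, $\langle w,\varphi\rangle=0$, and $u+w=u_{\Xi+S^*Sw}$.*

*(ii) We have $0\le v_K(t)\le\frac12\|\psi\|_\infty\|u(t)\|_{\mathcal M}$. Moreover, $u$ is a point control if and only if $D_k(\Xi)=0$ for all $k$.*

*(iii) The function $F_k$ is lower semicontinuous on $\mathcal C$, and $D_k+F_k$ is continuous. In particular, the set of all $\Xi$ for which $u_\Xi$ is a point control is a $G_\delta$ set.*

*Proof.* We have $\nu_K=bu$ with $|b|\le1$ and $\int_\Omega b\,d|u(t)|=0$. Hence

$$\|u(t)+w(t)\|_{\mathcal M}=\int_\Omega(1+f(t)b)\,d|u(t)|=\|u(t)\|_{\mathcal M}$$

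and $\langle w(t),\varphi(t)\rangle=-f(t)\|\varphi(t)\|_\infty\int_\Omega b\,d|u(t)|=0$. Therefore $u+w$ satisfies (2.3) for the datum $\Xi+S^*Sw$, with the same adjoint state. This proves (i).

For (ii), observe that

$$2\|\psi\|_\infty v_K(t)=\int_\Omega\psi^2\,d|u_K(t)|-\frac{\langle u_K(t),\psi\rangle^2}{\|u_K(t)\|_{\mathcal M}}.\tag{2.7}$$

This is $\|u_K(t)\|_{\mathcal M}$ times the variance of $\theta(t)\psi$ under the normalized measure $|u_K(t)|$. The bounds on $v_K$ follow, and so does $D_k(\Xi)=0$ for point controls. Conversely, suppose that all $D_k(\Xi)$ vanish. For almost every $t$, each continuous function $\theta(t)\psi_k$ is then constant on the support of $u(t)$. Any two points $x,x'$ of this support thus satisfy $\theta(x,t)\delta_x=\theta(x',t)\delta_{x'}$, so that $x=x'$.

The function $F_k$ is lower semicontinuous because $\Xi\mapsto\langle u_\Xi(\cdot),\psi\rangle$ is continuous into $L^2(I)$ with its weak topology. By (2.4) and (2.7), $D_k+F_k=-\rho\langle u,\varphi\psi^2\rangle$, which is continuous by Proposition 2.1(iii). Hence the sets $\{D_k<1/l\}$ are open, and (iii) follows. □

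## 3 NOISY TARGETS

We now introduce the noise model and prove the main theorem. With $\omega_j=(j-\frac12)\pi/T$, the functions

$$\chi_j(t)=\sqrt{2/T}\cos(\omega_j(T-t)),\qquad f_j(t)=\sqrt{2/T}\sin(\omega_j(T-t)),\qquad j\ge1,$$

form two orthonormal bases of $L^2(I)$. Solving an ordinary differential equation, we find $S^*(\chi_j\psi_k)=z_{jk}\psi_k$ with

$$z_{jk}(t)=\frac{\omega_jf_j(t)+\lambda_k\chi_j(t)-\lambda_k\sqrt{2/T}\,e^{-\lambda_k(T-t)}}{\omega_j^2+\lambda_k^2},\qquad\|\omega_jz_{jk}-f_j\|_{L^\infty(I)}\le\frac{C_k}j.\tag{3.1}$$

Let $g_{jk}$ be independent standard Gaussian variables, and let $q_k>0$ and $0<\sigma_j\le1$. We consider the noise

$$\xi=\sum_{j,k\ge1}\sigma_jq_kg_{jk}\,\chi_j\psi_k.$$

The choice $\sigma_j\equiv1$ gives the noise $\sum_kq_k\dot W_k\psi_k$, which is white in time. The noise enters the problem only through

$$Z=S^*\xi:=\sum_kq_kZ_k\psi_k,\qquad Z_k=\sum_j\sigma_jg_{jk}z_{jk}.$$

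The map $\chi_j\mapsto z_{jk}$ has the integral kernel $1_{s>t}e^{-\lambda_k(s-t)}$, so $\sum_j\|z_{jk}\|_{L^2(I)}^2\le T/(2\lambda_k)$. Hence each series $Z_k$ converges in $L^2(I)$ almost surely.

We call $\xi$ *admissible* if the series over $k$ converges in $\mathcal C$ almost surely. This is the case if $\sum_kq_k^2\lambda_k<\infty$, since the series then converges in $L^2(I,D(A))$. It is also the case if $(\sigma_j)$ and $(q_k)$ are square summable, since then $\xi\in H$.

The optimal control for the target $y_d+\varepsilon\xi$ is defined as $u_\Xi$ with $\Xi=S^*(y_d-\hat y_0)+\varepsilon Z$. For $\xi\in H$ this is the solution to (P). In general it amounts to discarding an infinite constant from $J$.

**Theorem 3.1.** *Let $\xi$ be admissible, and assume that for some $c>0$ and all $j$,*

$$\sigma_j\ge\begin{cases}c\,j^{-1/2}/\log(j+1)&\text{if }n=1,\\ c\,j^{-1/2}&\text{if }n=2,\\ c&\text{if }n=3.\end{cases}\tag{3.2}$$

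*Then for every $y_d\in L^2(\Omega_T)$ and every $\varepsilon>0$, the optimal control for the target $y_d+\varepsilon\xi$ is almost surely a point control.*

Noise that is white in time satisfies (3.2) in all three dimensions. We prepare the proof with two lemmas. The first bounds the sensitivity of the optimal state from below.

**Lemma 3.2.** *Let $\Xi\in\mathcal C$, let $e\in H$ with $\|e\|_H=1$, and set $Y(r)=(Su_{\Xi+rS^*e},e)$. Then $Y$ is nondecreasing and Lipschitz continuous with constant one. If $Y'(0)$ exists and $\nu$ is associated to $u_\Xi$ by (2.6), then*

$$(Sw,e)^2\le Y'(0)\,\|Sw\|_H^2\qquad\text{for all }w=f\nu\text{ with }f\in L^\infty(I).\tag{3.3}$$

*Proof.* Let $u_r=u_{\Xi+rS^*e}$, with adjoint state $\varphi_r$. From (2.3) we get $\langle u_r-u_{r'},\varphi_r-\varphi_{r'}\rangle\le0$, and therefore

$$(Y(r)-Y(r'))^2\le\|S(u_r-u_{r'})\|_H^2\le(r-r')(Y(r)-Y(r')).$$

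This proves the first assertion. The function $\Psi(r)=-\min J_{\Xi+rS^*e}$ is convex and has the continuous subgradient $Y(r)$, so $\Psi'=Y$. For small $|r|$, Lemma 2.3(i) applies to $rw$ and yields

$$\Psi(r)\ge-J_{\Xi+rS^*e}(u_0+rw)=\Psi(0)+rY(0)+r^2\Big((Sw,e)-\frac12\|Sw\|_H^2\Big).$$

Thus $Y'(0)\ge2(Sw,e)-\|Sw\|_H^2$. Replacing $w$ by its real multiples and maximizing, we obtain (3.3). □

The second lemma shows that oscillating controls have small states on average. It requires no regularity of $\nu$ in time.

**Lemma 3.3.** *Let $\kappa_1(N)=1$, $\kappa_2(N)=\log(N+1)$ and $\kappa_3(N)=N^{1/2}$. There is a constant $C$ such that every $\nu\in\mathcal U$ with $\|\nu(t)\|_{\mathcal M}\le1$ almost everywhere satisfies*

$$\sum_{j=1}^N\|S(f_j\nu)\|_H^2\le C\kappa_n(N)\qquad\forall N\ge1.$$

*Proof.* By (2.2), $f\mapsto S(f\nu)$ is an integral operator whose kernel takes values in $L^2(\Omega)$ and has norm at most $C(t-s)^{-n/4}$. We split the kernel at $t-s=\delta$. By Young's inequality, the part with $t-s<\delta$ has operator norm at most $C\delta^{1-n/4}$. To the other part we apply Bessel's inequality in $s$. This gives

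$$\sum_{j=1}^N\|S(f_j\nu)\|_H^2\le CN\delta^{2-n/2}+C\int_\delta^Tr^{-n/2}\,dr,$$

and we choose $\delta=T/N$. □

*Proof of Theorem 3.1.* By Lemma 2.3, it suffices to fix $k$ and show that the Borel function $D_k$ vanishes at $\Xi$ almost surely. By Fubini's theorem, we may freeze the variables $g_{jk'}$ with $k'\ne k$. Writing $\psi=\psi_k$, $e_j=\chi_j\psi$, $g_j=g_{jk}$ and $s_j=\varepsilon q_k\sigma_j$, we then have

$$\Xi=\Xi_0+\sum_js_jg_jS^*e_j$$

with a deterministic $\Xi_0\in\mathcal C$. Constants may depend on $\Xi_0$, $k$ and $\varepsilon$. Let $u=u_\Xi$ and

$$Y_j=(Su,e_j)=\int_0^T\langle u(t),\psi\rangle z_{jk}(t)\,dt.$$

Bessel's inequality and (3.1) give

$$\sum_jY_j^2\le\|Su\|_H^2,\qquad\sum_jj^2Y_j^2\le C\|u\|_{\mathcal U}^2.\tag{3.4}$$

*Step 1: moments of the control.* Put $R=\|Su\|_H^2+\|u\|_{\mathcal U}$ and $X=(\sum_jj^{-3/2}g_j^2)^{1/2}$. We combine $J_\Xi(u)\le J_\Xi(0)=0$ with (2.5) for $\Xi_0$, and then use Hölder's inequality and (3.4):

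$$R\le C+C\sum_j|g_j||Y_j|\le C+CX\Big(\sum_jY_j^2\Big)^{1/8}\Big(\sum_jj^2Y_j^2\Big)^{3/8}\le C+CXR^{7/8}.$$

Hence $R\le C(1+X^8)$. All moments of $X$ are finite, so $\mathbb E\|u\|_{\mathcal U}^2<\infty$.

*Step 2: upper bound for the sensitivities.* By Lemma 3.2, $Y_j$ is a Lipschitz function of $g_j$. The derivative $b_j=s_j^{-1}\partial Y_j/\partial g_j$ exists almost surely and lies in $[0,1]$. Let $\beta_j=\mathbb Eb_j$. Integration by parts in $g_j$ gives

$$s_j\beta_j=\mathbb E[g_jY_j]\le(\mathbb EY_j^2)^{1/2}.$$

With (3.4) and Step 1, we conclude that

$$\sum_jj^2\sigma_j^2\beta_j^2<\infty.\tag{3.5}$$

*Step 3: lower bound for the sensitivities.* Consider a realization for which all $b_j$ exist and $D_k(\Xi)>0$. Let $\tilde\nu(t)=\nu(t)/(1+\|u(t)\|_{\mathcal M})$ and $\tilde v(t)=\langle\tilde\nu(t),\psi\rangle$. Then $\|\tilde\nu(t)\|_{\mathcal M}\le1$, and $\tilde v$ is bounded and nonnegative, with positive integral. For $w_j=f_j\tilde\nu$, (3.1) and the Riemann–Lebesgue lemma yield

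$$\omega_j(Sw_j,e_j)=\int_0^T\tilde v\,f_j\,\omega_jz_{jk}\,dt\longrightarrow\frac1T\int_0^T\tilde v\,dt>0.$$

By (3.3), we therefore have $b_j>0$ and $(j^2b_j)^{-1}\le C'\|Sw_j\|_H^2$ for all large $j$, where $C'$ depends on the realization. In view of Lemma 3.3, the realization belongs to one of the events

$$\mathcal A_M=\Big\{\sum_{j=M}^N\frac1{j^2b_j}\le M\kappa_n(N)\text{ for all }N\ge M\Big\},\qquad M\in\mathbb N.$$

*Step 4: these events are negligible.* Assume that $p=\mathbb P(\mathcal A_M)>0$. The Cauchy–Schwarz inequality gives $p^2\le\beta_j\,\mathbb E[1_{\mathcal A_M}/b_j]$ for $j\ge M$, and hence

$$\sum_{j=M}^N\frac1{j^2\beta_j}\le\frac Mp\,\kappa_n(N).$$

We write $(\sigma_j/j)^{2/3}=(j^2\sigma_j^2\beta_j^2)^{1/3}(j^2\beta_j)^{-2/3}$ and apply Hölder's inequality. For $M\le L\le N$ we obtain

$$\sum_{j=L}^N\Big(\frac{\sigma_j}j\Big)^{2/3}\le\Big(\sum_{j\ge L}j^2\sigma_j^2\beta_j^2\Big)^{1/3}\Big(\frac Mp\,\kappa_n(N)\Big)^{2/3}.\tag{3.6}$$

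Fix $L$ and let $N$ be large. By (3.2), the left-hand side is at least $c'(\log N)^{1/3}$, $c'\log N$ or $c'N^{1/3}$ for $n=1$, $2$ or $3$, respectively, where $c'>0$ does not depend on $L$. In each case it is at least $\frac12c'\kappa_n(N)^{2/3}$. The first factor on the right of (3.6) is thus bounded away from zero uniformly in $L$, which contradicts (3.5).

Hence every $\mathcal A_M$ is a null set, and Step 3 shows that $D_k(\Xi)=0$ almost surely. □

A Borel subset of a separable Banach space is *prevalent* if some Borel probability measure gives full mass to all of its translates; see [Hunt et al. 1992].

**Corollary 3.4.** *If $n=1$, the targets for which the solution to (P) is a point control are prevalent in $L^2(\Omega_T)$.*

*Proof.* These targets form a Borel set by Lemma 2.3(iii). Apply Theorem 3.1 with $\sigma_j=j^{-1/2}\log2/\log(j+1)$ and $q_k=1/k$, for which $\xi\in H$ almost surely. □

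## 4 TARGETS WITH A TIME DERIVATIVE

In this section we show that regular targets lead to the opposite behavior. We begin with an estimate for the differences $d_\tau f=f(\cdot+\tau)-f$ in time, which will be needed again in section 6.

**Lemma 4.1.** *Let $y_d\in H\cap H^1_{\rm loc}(I,L^2(\Omega))$ and $\eta\in C_c^\infty(I)$. There exist $C,\tau_0>0$ such that for every $Z\in\mathcal C$, the control $u=u_{S^*y_d+Z}$ and $y=Su$ satisfy*

$$\|\eta\,d_\tau y\|_H^2\le C\tau^2(1+\|y\|_H^2)+4\|u\|_{\mathcal U}\|\eta^2d_\tau Z\|_{\mathcal C}\qquad\text{for }|\tau|\le\tau_0.$$

*Proof.* The adjoint state is $\varphi=\phi-Z$ with $\phi=S^*(y-y_d)$. By (2.4), for almost every $t$ in the support of $\eta$,

$$\langle d_\tau u(t),d_\tau\varphi(t)\rangle\le-\rho\big(\|\varphi(t+\tau)\|_\infty-\|\varphi(t)\|_\infty\big)^2\le0.$$

We apply (2.1) to $z=\eta^2d_\tau\phi$ and to $z(\cdot-\tau)$, and subtract. This gives

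$$\|\eta\,d_\tau y\|_H^2-(\eta\,d_\tau y,\ \eta\,d_\tau y_d+2\eta'd_\tau\phi)=\langle d_\tau u,\eta^2d_\tau\phi\rangle\le\langle d_\tau u,\eta^2d_\tau Z\rangle.$$

The claim follows from Young's inequality and $\|\partial_t\phi\|_H\le C\|y-y_d\|_H$. □

**Theorem 4.2.** *Let $y_d\in H\cap H^1_{\rm loc}(I,L^2(\Omega))$ with $y_d(t)\in L^\infty(\Omega)$ for almost every $t$. Then, for almost every $t$, the measure $|\bar u(t)|$ has compact support in $\Omega$ and belongs to $H^{-1}(\Omega)$. In particular, it has no atoms if $n\ge2$, and it vanishes on curves of finite length if $n=3$.*

*Proof.* The function $y_d-\hat y_0$ satisfies the same assumptions, so we may take $y_0=0$. Let $y=S\bar u$ and $\varphi=S^*(y-y_d)$. Lemma 4.1 with $Z=0$ gives $y\in H^1_{\rm loc}(I,L^2(\Omega))$. Consequently,

$$\tau^{-1}\eta\,d_\tau\varphi=\tau^{-1}S^*\big(\eta\,d_\tau(y-y_d)-\eta'd_\tau\varphi\big)$$

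stays bounded in $\mathcal Z$ as $\tau\to0$, and so $\partial_t\varphi(t)\in D(A)$ for almost every $t$.

Let $G\mu$ denote the potential of a measure $\mu$ with respect to the Green function $\int_0^\infty p_s\,ds$. Testing (2.1) with $\eta\psi_k$ shows that $y(t)=G\bar u(t)-A^{-1}\partial_ty(t)$. For almost every $t$, the adjoint equation thus reads

$$-\Delta\varphi(t)=G\bar u(t)+f,\qquad f=\partial_t\varphi(t)-A^{-1}\partial_ty(t)-y_d(t)\in L^\infty(\Omega).$$

Fix such a $t$ for which (2.4) holds and $\mu=\bar u(t)\ne0$. We now argue as in [Pieper and Vexler 2013]. The measures $\mu^\pm$ are supported in the disjoint compact sets $K_\pm=\{\varphi(t)=\mp\|\varphi(t)\|_\infty\}\subset\Omega$. Hence there is a number $M$ such that $G\mu^-+\|f\|_{L^\infty}\le M$ in a neighborhood of $K_+$.

Suppose that $G\mu^+(x_0)>M$ for some $x_0\in K_+$. Since $G\mu^+$ is lower semicontinuous, $-\Delta\varphi(t)$ is bounded below by a positive constant on a ball around $x_0$. Then $\varphi(x_0,t)$ exceeds the mean of $\varphi(t)$ over this ball, which is impossible at a minimum point. Therefore $G\mu^+\le M$ on $K_+$, and

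$$\sum_k\lambda_k^{-1}\langle\mu^+,\psi_k\rangle^2=\int_\Omega G\mu^+\,d\mu^+<\infty.$$

This means that $\mu^+\in H^{-1}(\Omega)$, and the same argument applies to $\mu^-$.

Finally, nonnegative measures in $H^{-1}(\Omega)$ vanish on sets of zero capacity. For $n\ge2$, these include all sets of finite $(n-2)$-dimensional Hausdorff measure [Adams and Hedberg 1996, section 5.1]. □

## 5 GENERIC TARGETS

Although the targets of Theorem 4.2 are dense, their behavior is exceptional in the sense of category.

**Theorem 5.1.** *Let $\mathcal X=L^2(\Omega_T)$ or $\mathcal X=C(\bar\Omega_T)$. The targets $y_d\in\mathcal X$ for which the solution to (P) is a point control form a dense $G_\delta$ subset of $\mathcal X$.*

*Proof.* We regard $F_k$ and $D_k$ as functions of $y_d\in\mathcal X$. The lower semicontinuous function $F_k$ is continuous at every point of a residual set. By Lemma 2.3 and Baire's theorem, it suffices to prove that $D_k$ vanishes at each such point $y_d^*$.

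Assume that $D_k(y_d^*)>0$. The function $D_k$ is also continuous at $y_d^*$, the optimal controls are locally bounded, and $D_k\le2\|\psi_k\|_\infty\|\bar u\|_{\mathcal U}\|v\|_{L^2(I)}$. Hence there is a $c_0>0$ such that $\|v\|_{L^2(I)}\ge2c_0$ for all $y_d$ near $y_d^*$.

For such a target and a Borel set $K\subset\Omega_T$, put $w_j=\sqrt{T/2}\,f_j\nu_K$. By Lemma 2.3(i), $\bar u+w_j$ is the optimal control for $y_d+Sw_j$. The Riemann–Lebesgue lemma gives $w_j\overset{*}{\rightharpoonup}0$ and

$$F_k(y_d+Sw_j)=\int_0^T\Big(\langle\bar u(t),\psi_k\rangle+\sqrt{T/2}\,f_jv_K\Big)^2dt\longrightarrow F_k(y_d)+\frac12\|v_K\|^2_{L^2(I)}.\tag{5.1}$$

If $\mathcal X=L^2(\Omega_T)$, we take $y_d=y_d^*$ and $K=\Omega_T$. Then $Sw_j\to0$ in $\mathcal X$, and (5.1) contradicts the continuity of $F_k$ at $y_d^*$.

If $\mathcal X=C(\bar\Omega_T)$, we take for $y_d$ a polynomial close to $y_d^*$. By Theorem 4.2, Lemma 5.2 below applies to $\mu=|\bar u(t)|\,dt$. It provides compact sets $K$, with $\mu(\Omega_T\setminus K)$ arbitrarily small, for which $Sw_j\to0$ in $\mathcal X$. By (2.7) and dominated convergence, $v_K\to v$ in $L^2(I)$ as $\mu(\Omega_T\setminus K)\to0$, so we may assume that $\|v_K\|_{L^2(I)}\ge c_0$. Now (5.1) shows that the oscillation of $F_k$ is at least $c_0^2/2$ on every neighborhood of $y_d^*$. This is again a contradiction. □

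The following lemma adapts the continuity principle of potential theory; compare [Landkof 1972, Chapter I].

**Lemma 5.2.** *Let $u\in\mathcal U$ with $|u(t)|\in H^{-1}(\mathbb R^n)$ for almost every $t$, and let $\mu=|u(t)|\,dt$. For every $\epsilon>0$ there is a compact set $K\subset\Omega_T$ with $\mu(\Omega_T\setminus K)<\epsilon$ such that $S(f_j\,b\,1_Ku)\to0$ in $C(\bar\Omega_T)$ for every bounded measurable function $b$ on $\Omega_T$.*

*Proof.* For $z=(x,t)$ and $z'=(x',t')$ we use the metric $d(z,z')=|x-x'|+|t-t'|^{1/2}$. Let

$$Q_r(t,t')=\iint r^{-n/2}e^{-|x-x'|^2/r}\,d|u(t)|(x)\,d|u(t')|(x').$$

The Gaussian kernel is positive definite, so $2Q_r(t,t')\le Q_r(t,t)+Q_r(t',t')$. By Plancherel's theorem, $\mathcal E(t)=\int_0^1Q_r(t,t)\,dr$ is finite for almost every $t$. Let $\mu_l$ be the restriction of $\mu$ to $\Omega\times\{\mathcal E\le l\}$, with $l$ so large that the omitted mass is less than $\epsilon/2$. On $\Omega_T\times\Omega_T$ we have

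$$d(z,z')^{-n}\le C\int_0^1r^{-n/2-1}e^{-(|x-x'|^2+|t-t'|)/r}\,dr.$$

Since $\int_{\mathbb R}r^{-1}e^{-|t|/r}\,dt=2$, it follows that

$$\iint d^{-n}\,d\mu_l\,d\mu_l\le2C\int_{\{\mathcal E\le l\}}\mathcal E(t)\,dt<\infty.$$

Hence $\int_{\{d(z,\cdot)<\delta\}}d(z,\cdot)^{-n}\,d\mu_l\to0$ as $\delta\to0$, for $\mu_l$-almost every $z$. By Egorov's theorem, the convergence is uniform on a compact set $K\subset\Omega\times\{\mathcal E\le l\}$ with $\mu(\Omega_T\setminus K)<\epsilon$. If $z\in\bar\Omega_T$ is arbitrary and $z_*$ is a nearest point of $K$, then $d(z_*,z')\le2d(z,z')$ for all $z'\in K$. Therefore

$$\lim_{\delta\to0}\ \sup_{z\in\bar\Omega_T}\int_{K\cap\{d(z,\cdot)<\delta\}}d(z,z')^{-n}\,d\mu(z')=0.\tag{5.2}$$

The kernel $1_{t>t'}p_{t-t'}(x,x')$ of $S$ is continuous off the diagonal and bounded by $Cd^{-n}$. Multiply it by a continuous cutoff function that vanishes for $d\le\delta/2$ and equals one for $d\ge\delta$. By (5.2), this changes $S(f_jb1_Ku)$ by an error that tends to zero with $\delta$, uniformly in $z$ and $j$. The modified functions are equicontinuous, and they tend to zero pointwise as $j\to\infty$ by the Riemann–Lebesgue lemma. The assertion follows. □

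## 6 SHARPNESS OF THE ASSUMPTIONS

We construct two examples with $y_0=0$, both based on the following observation. Let $c(t)=\alpha\sqrt{3/T^3}\,(T-t)$, so that $\|c\|_{L^2(I)}=\alpha$, and let $\zeta\in D(A)$ with $0\le\zeta\le1$. Suppose that $\pi(t)$ is a measurable family of probability measures on $\{\zeta=1\}$. By (2.3),

$$u=c\,\pi\quad\text{is optimal for}\quad y_d=Su-(\partial_t+\Delta)(c\zeta),\quad\text{with adjoint state }-c\zeta.\tag{6.1}$$

### 6.1 REGULARITY OF THE TARGET

Theorem 4.2 covers every target that is Lipschitz continuous in time with values in $D(A)$. The next result shows that this cannot be relaxed. It uses a path with a smooth occupation density, an idea familiar from regularization by noise [Harang and Perkowski 2021].

**Theorem 6.1.** *Let $y_0=0$, and let $\varpi$ be an increasing concave function on $[0,T]$ with $\varpi(0)=0$ and $\varpi(r)/r\to\infty$ as $r\to0$. There is a target $y_d:[0,T]\to\bigcap_kD(A^k)$ with*

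$$\|y_d(t)-y_d(s)\|_{D(A^k)}\le C_k\,\varpi(|t-s|)\qquad\forall k\in\mathbb N,\ s,t\in[0,T],\tag{6.2}$$

*for which the solution to (P) is a nonzero point control.*

*Proof.* The numbers $W_i=2^i\varpi(2^{-i}T)$ are nondecreasing, tend to infinity, and satisfy $W_{i+1}\le2W_i$. Choose integers $i_1<i_2<\dots$ with $W_{i_l}\ge4^{(l+1)^2}$, and pairwise disjoint infinite sets $N_l\subset\{i\in\mathbb N:i>i_l\}$.

We regard $(I,dt/T)$ as a probability space. Let $U_l:I\to\mathbb R^n$ depend only on the binary digits of $t/T$ with index in $N_l$, and let its law have a fixed smooth density supported in the unit ball. For a closed ball $B\subset\Omega$ with center $x_0$ and radius $R$, we set

$$\gamma=x_0+R\sum_{l\ge1}2^{-l}U_l,\qquad L(t)=\int_0^t\delta_{\gamma(s)}\,ds.$$

The path $\gamma$ takes its values in $B$.

Let $Q\subset I$ be a dyadic interval of length $2^{-i}T$, and let $l$ be the least index with $i\le i_l$. Then $U_l$ is independent of the pair consisting of $1_Q$ and $(U_{l'})_{l'\ne l}$. Hence $\int_Q\delta_{\gamma(s)}\,ds$ equals $|Q|$ times the convolution of a probability measure with the density of $R2^{-l}U_l$. It is thus a smooth function supported in $B$, and by the choice of $i_l$,

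$$\Big\|\int_Q\delta_{\gamma(s)}\,ds\Big\|_{D(A^k)}\le C_k2^{-i}2^{l(n+2k)}\le C_k'2^{-i}W_i^{1/2}.$$

Up to a null set, an interval of length $r$ is a disjoint union of dyadic intervals, at most two of each generation $i\ge i_*$, where $i_*$ is the least integer with $2^{-i_*}T\le r$. Moreover,

$$\sum_{i\ge i_*}2^{-i}W_i^{1/2}\le C2^{-i_*}W_{i_*}^{1/2}\le C\varpi(r).$$

Therefore $L$ satisfies (6.2), and so does $V(t)=c(t)L(t)-c'\int_0^tL(s)\,ds$.

For $u=c\,\delta_\gamma$ we have $\partial_tV=u$ and $V(0)=0$, whence $Su=V-S(AV)$. The last term belongs to $C^1([0,T],D(A^k))$ for every $k$. It remains to apply (6.1) with a function $\zeta\in C_c^\infty(\Omega)$ that equals one on $B$. □

### 6.2 ROUGHNESS OF THE NOISE

In three dimensions, white noise is exactly the critical case of Theorem 3.1 within the scale $\sigma_j=j^{-s}$, $s\ge0$.

**Theorem 6.2.** *Let $n=3$ and $y_0=0$. There is a target $y_d\in L^2(\Omega_T)$ with the following property. Let $\sigma_j=j^{-s}$ with $s>0$, let $\sum_kq_k^2\lambda_k^3<\infty$, and let $u_\varepsilon$ be the optimal control for $y_d+\varepsilon\xi$. Then, almost surely,*

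$$\big|\{t\in I:\operatorname{supp}u_\varepsilon(t)\text{ consists of exactly two points}\}\big|\to T\qquad\text{as }\varepsilon\to0.$$

*In particular, the probability that $u_\varepsilon$ is a point control tends to zero.*

*Proof.* Take small disjoint closed balls $B_1,B_2\subset\Omega$ with centers $x_1,x_2$. Since $n=3$, there is a $\zeta\in D(A)$ with $0\le\zeta\le1$ such that $\zeta(x)=1-|x-x_i|^{3/4}$ on $B_i$ and $\sup\zeta<1$ outside these balls. Define $y_d$ by (6.1) for the control $u^*=\frac c2(\delta_{x_1}+\delta_{x_2})$. By (2.2), $y_d\in H^1_{\rm loc}(I,L^2(\Omega))$. We write $y_\varepsilon=Su_\varepsilon$ and $y^*=Su^*$, and denote the adjoint state of $u_\varepsilon$ by $\varphi_\varepsilon$.

Uniformly in $k$, we have $\|z_{jk}\|_{L^2(I)}\le C/j$ by (3.1). Also $\|z_{jk}'\|_{L^2(I)}\le2$, because $-z_{jk}'+\lambda_kz_{jk}=\chi_j$ and $\lambda_k\|z_{jk}\|_{L^2(I)}\le1$. Fix $\frac12<\vartheta<\min\{1,\frac12+s\}$. Interpolation gives

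$$\mathbb E\|Z\|^2_{H^\vartheta(I,D(A^{9/8}))}\le C\sum_kq_k^2\lambda_k^{9/4}\sum_jj^{2\vartheta-2-2s}<\infty.$$

From now on we fix a realization for which this norm is finite.

*Step 1: location of the atoms.* By (2.2), $\|A^{1/5}e^{-tA}\mu\|_{L^2(\Omega)}\le Ct^{-19/20}\|\mu\|_{\mathcal M}$, so that $S$ is bounded from $\mathcal U$ to $L^2(I,D(A^{1/5}))$. Proposition 2.1(iii) and interpolation then give $y_\varepsilon\to y^*$ in $L^2(I,D(A^{1/8}))$. Therefore

$$\varphi_\varepsilon+c\zeta=S^*(y_\varepsilon-y^*)-\varepsilon Z\to0\qquad\text{in }L^2(I,D(A^{9/8})).$$

The space $D(A^{9/8})$ embeds into $C_0(\Omega)$. By interior regularity it also embeds into $H^{9/4}(B_i)\subset C^{0,3/4}(B_i)$. Hence there is a $\kappa>0$ such that $|\varphi_\varepsilon(t)|$ can be maximal only at $x_1$ or $x_2$ whenever

$$\|\varphi_\varepsilon(t)+c(t)\zeta\|_{D(A^{9/8})}<\kappa\,c(t).$$

The set $E_\varepsilon$ of times at which this inequality fails satisfies $|E_\varepsilon|\to0$. By (2.4), we can write

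$$u_\varepsilon=a_1^\varepsilon\delta_{x_1}+a_2^\varepsilon\delta_{x_2}+r_\varepsilon,\qquad r_\varepsilon=1_{E_\varepsilon}u_\varepsilon.$$

Furthermore, (2.4) and Proposition 2.1(iii) imply that $\|u_\varepsilon(\cdot)\|_{\mathcal M}\to c$ in $L^2(I)$. Consequently $\|r_\varepsilon\|_{\mathcal U}\to0$.

*Step 2: convergence of the states.* Let $\eta\in C_c^\infty(I)$. Lemma 4.1 gives $\|\eta\,d_\tau y_\varepsilon\|_H^2\le C|\tau|^\vartheta$ uniformly for small $\varepsilon$. Thus $\eta y_\varepsilon$ is bounded in $H^\beta(\mathbb R,L^2(\Omega))$ for every $\beta<\vartheta/2$. Since $\vartheta/2>1/4$, interpolation yields

$$\eta(y_\varepsilon-y^*)\to0\qquad\text{in }H^{1/4}(\mathbb R,L^2(\Omega)).$$

*Step 3: convergence of the amplitudes.* Let $\phi$ be smooth, supported in $B_1$ and equal to one near $x_1$. For $g\in C_c^\infty(\mathbb R)$, we define $z$ through its Fourier transform in time,

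$$\hat z(x,\omega)=\phi(x)\,e^{-\omega^2|x-x_1|^4}\,\hat g(\omega).$$

Then $z(x_1,\cdot)=g$ and $z(x_2,\cdot)=0$. For $x\ne x_1$, the function $z(x,\cdot)$ is $\phi(x)$ times a Gaussian average of $g$. The Hardy–Littlewood maximal inequality therefore gives $\|z\|_{\mathcal C}\le C\|g\|_{L^2}$. Rescaling $x-x_1$ by $|\omega|^{1/2}$, we find

$$\|(i\omega+\Delta)\hat z(\cdot,\omega)\|_{L^2(\Omega)}\le C(1+|\omega|)^{1/4}|\hat g(\omega)|.$$

Testing (2.1) for $u_\varepsilon-u^*$ with $\eta z$, we arrive at

$$\Big|\int_0^T\eta\Big(a_1^\varepsilon-\frac c2\Big)g\,dt\Big|\le C\Big(\|\eta(y_\varepsilon-y^*)\|_{H^{1/4}(\mathbb R,L^2(\Omega))}+\|y_\varepsilon-y^*\|_H+\|r_\varepsilon\|_{\mathcal U}\Big)\|g\|_{L^2}.$$

Hence $a_1^\varepsilon\to c/2$ in $L^2_{\rm loc}(I)$, and likewise for $a_2^\varepsilon$. Both amplitudes are therefore positive outside a set of times whose measure tends to zero. □

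## 7 MOBILE ACTUATORS AND APPROXIMATION

Restricting (P) to point controls gives a problem of mobile control, of the kind studied in [Butkovskiy and Pustyl'nikov 1987]:

$$\text{(M)}\qquad\min_{m,\gamma}\ \frac12\|y-y_d\|_{L^2(\Omega_T)}^2+\alpha\|m\|_{L^2(I)}.$$

Here $m\in L^2(I)$, the path $\gamma:I\to\Omega$ is measurable, and $y$ solves (1.1) with $u(t)=m(t)\delta_{\gamma(t)}$. This problem is not convex, and its cost provides no compactness for the paths.

**Corollary 7.1.** *For every $y_d\in L^2(\Omega_T)$, the infimum of (M) equals the minimum of (P). Problem (M) has a solution for a dense $G_\delta$ set of targets in $L^2(\Omega_T)$, and likewise in $C(\bar\Omega_T)$. It has no solution if $n\ge2$, $y_d$ satisfies the assumptions of Theorem 4.2, and $\alpha<\|S^*(y_d-\hat y_0)\|_{\mathcal C}$.*

*Proof.* By Theorem 5.1, $y_d$ is a limit of targets whose optimal controls $u_l$ are point controls. Proposition 2.1(iii) gives $J(u_l)\to J(\bar u)$, so the optimal values agree. Since $\bar u$ is unique, (M) is solvable if and only if $\bar u$ is a point control. The remaining assertions follow from Theorems 5.1 and 4.2 and Proposition 2.1(i). □

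When $\bar u$ is a point control, weak-$\star$ approximations with converging norms also capture its position and amplitude. This is an instance of the principle that weak convergence to extreme points is strong [Visintin 1984]. Let $\|\mu\|_{BL}$ be the supremum of $\int_\Omega f\,d\mu$ over all $f$ with $|f|\le1$ and Lipschitz constant at most one.

**Proposition 7.2.** *Let $\bar u=m\delta_\gamma$ be a point control. If $u_l\overset{*}{\rightharpoonup}\bar u$ and $\|u_l\|_{\mathcal U}\to\|\bar u\|_{\mathcal U}$, then*

$$\int_0^T\|u_l(t)-\bar u(t)\|_{BL}^2\,dt\to0.$$

*Proof.* Put $\zeta(x,t)=(1-|x-\gamma(t)|/\operatorname{dist}(\gamma(t),\Gamma))^+$ and

$$n_l(t)=\|u_l(t)\|_{\mathcal M},\qquad e_l(t)=n_l(t)-\operatorname{sign}m(t)\,\langle u_l(t),\zeta(t)\rangle\ge0.$$

Since $m\zeta\in\mathcal C$, we have

$$\big\|n_l-|m|\big\|^2_{L^2(I)}+2\int_0^T|m|e_l\,dt=\|u_l\|_{\mathcal U}^2+\|\bar u\|_{\mathcal U}^2-2\langle u_l,m\zeta\rangle\to0.$$

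If $m(t)>0$, then $e_l(t)=\int(1-\zeta)\,du_l^+(t)+\int(1+\zeta)\,du_l^-(t)$. Because $|x-\gamma(t)|\le\operatorname{diam}(\Omega)(1-\zeta(x,t))$, we obtain

$$\|u_l(t)-\bar u(t)\|_{BL}\le Ce_l(t)+\big|n_l(t)-|m(t)|\big|.$$

The same bound holds if $m(t)<0$, and the last term alone suffices if $m(t)=0$. The integrand in the assertion thus tends to zero in measure. It is bounded by the uniformly integrable functions $(n_l+|m|)^2$, which completes the proof. □

For convex $\Omega$, and under the mesh assumptions made there, [Casas, Clason, et al. 2013, Theorem 4.9] shows that the dG(0)cG(1) optimal controls converge weakly-$\star$ to $\bar u$, with convergence of the norms. For the generic targets of Theorem 5.1, they therefore converge in the stronger sense of Proposition 7.2.

## 8 CONCLUSION

The sparsity produced by the norm of $L^2(I,\mathcal M(\Omega))$ depends on the regularity of the target in time. For generic targets, and almost surely under admissible noise satisfying (3.2), the convex problem (P) selects at most one actuator at almost every time. For bounded targets with a square-integrable time derivative and $n\ge2$, it selects no point actuators at all. The paths obtained here are only shown to be measurable. We do not know whether (3.2) can be weakened for $n=1,2$ by a positive power of $j$, or whether Corollary 3.4 extends to $n=2,3$.

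## REFERENCES

Adams, D. R. and Hedberg, L. I. (1996). *Function Spaces and Potential Theory*. Springer, Berlin.

Boyer, C., Chambolle, A., De Castro, Y., Duval, V., de Gournay, F., and Weiss, P. (2019). *On representer theorems and convex regularization*. SIAM J. Optim. 29, pp. 1260–1281.

Bredies, K. and Carioni, M. (2020). *Sparsity of solutions for variational inverse problems with finite-dimensional data*. Calc. Var. Partial Differential Equations 59, article 14.

Bressan, A. and Piccoli, B. (1995). *A Baire category approach to the bang-bang property*. J. Differential Equations 116, pp. 318–337.

Bressan, A. and Staicu, V. (2016). *Random extremal solutions of differential inclusions*. NoDEA Nonlinear Differential Equations Appl. 23.

Butkovskiy, A. G. and Pustyl'nikov, L. M. (1987). *Mobile Control of Distributed Parameter Systems*. Ellis Horwood, Chichester.

Casas, E., Clason, C., and Kunisch, K. (2013). *Parabolic control problems in measure spaces with sparse solutions*. SIAM J. Control Optim. 51, pp. 28–63.

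Casas, E. and Kunisch, K. (2016). *Parabolic control problems in space-time measure spaces*. ESAIM Control Optim. Calc. Var. 22, pp. 355–370.

Casas, E. and Zuazua, E. (2013). *Spike controls for elliptic and parabolic PDEs*. Systems Control Lett. 62, pp. 311–318.

Domínguez Corella, A. and Wachsmuth, G. (2023). *Stability and genericity of bang-bang controls in affine problems*. arXiv:2307.05418.

Harang, F. A. and Perkowski, N. (2021). *$C^\infty$-regularization of ODEs perturbed by noise*. Stoch. Dyn. 21. arXiv:2003.05816.

Hunt, B. R., Sauer, T., and Yorke, J. A. (1992). *Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces*. Bull. Amer. Math. Soc. 27, pp. 217–238.

Kunisch, K., Pieper, K., and Vexler, B. (2014). *Measure valued directional sparsity for parabolic optimal control problems*. SIAM J. Control Optim. 52, pp. 3078–3108.

Landkof, N. S. (1972). *Foundations of Modern Potential Theory*. Springer, Berlin.

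Meyer, M. and Woodroofe, M. (2000). *On the degrees of freedom in shape-restricted regression*. Ann. Statist. 28, pp. 1083–1104.

Pieper, K. and Vexler, B. (2013). *A priori error analysis for discretization of sparse elliptic optimal control problems in measure space*. SIAM J. Control Optim. 51, pp. 2788–2808.

Poon, C. and Peyré, G. (2019). *Degrees of freedom for off-the-grid sparse estimation*. arXiv:1911.03577.

Stein, C. M. (1981). *Estimation of the mean of a multivariate normal distribution*. Ann. Statist. 9, pp. 1135–1151.

Visintin, A. (1984). *Strong convergence results related to strict convexity*. Comm. Partial Differential Equations 9, pp. 439–466.
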